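# An Isoperimetric Condition for Strong Local Optimality in State Constrained Control-Affine Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For control-affine problems with a convex state constraint, we prove a necessary condition for a strong local minimum that replaces Goh's equality by an isoperimetric inequality. This *area condition* compares Lie brackets with the density of the constraint multiplier. We then treat regular extremals with finitely many bang and boundary arcs, a polytope as control set, and first-order inequality constraints that are inactive at the endpoints. Under a rank assumption, a strong local minimum implies the area condition and the local optimality of the switching times, and the converse holds when the area condition is strict. The strict condition is automatic if at most one constraint is active at a time, or if the control fields commute. With two active constraints it can fail, and an example shows that the switching-time test alone is not sufficient.

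**Key words:** Boundary arcs, Goh condition, Pure state constraints, Strong local minimum, Switching-time optimization

## 1. Introduction

We study the control problem

$$(\mathcal P)\qquad \text{Minimize } \ell(x(0),x(T))\ \text{ subject to}$$

$$\dot x(t)=f(x(t),u(t)):=f_0(x(t))+F(x(t))u(t)\quad\text{for a.e. } t\in[0,T],\tag{1.1}$$

$$b(x(0),x(T))=0,\tag{1.2}$$

$$k(x(t))\in S\quad\text{for } t\in[0,T],\tag{1.3}$$

$$u(t)\in U\quad\text{for a.e. } t\in[0,T].\tag{1.4}$$

Here $x(t)\in\mathbb R^n$, $b$ takes values in $\mathbb R^{n_0}$, and $f_0,F,k,\ell,b$ are of class $C^3$. The set $U\subset\mathbb R^m$ is bounded and Borel, and $S\subset\mathbb R^\kappa$ is closed and convex with nonempty interior.

A *process* satisfies (1.1) and (1.4). It is *admissible* if (1.2) and (1.3) hold as well. An admissible process $(\hat x,\hat u)$ is a *strong local minimum* if it is optimal among the admissible processes with $\|x-\hat x\|_\infty$ small. For a *weak* local minimum, $\|u-\hat u\|_\infty$ is also required to be small.

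Páles and Zeidan [11] obtained a second-order necessary condition for a strong local minimum, for general dynamics, by varying the time variable. Conditions based on other variations appear in [6]. When the control has finitely many arcs, a variation of time moves the junctions, and one may ask whether such variations decide optimality.

Without state constraints they do, for regular bang-bang extremals [2, 10]; see also [1]. With state constraints the same test is used, with a feedback control on the boundary arcs [9]. Sufficient conditions for the control problem itself are given in [3, 4, 12], for one control and one constraint. Closest to our work is [4], where a finite-dimensional quadratic form yields strong optimality of extremals with one boundary arc. To our knowledge, the question has remained open for several controls and constraints.

Our purpose is to answer it for regular extremals. In general the answer is negative. A trajectory that leaves the boundary along a loop of size $\varepsilon$ pays a price of order $\varepsilon^2$, measured by the constraint multiplier. It may gain an amount of the same order, equal to a Lie bracket times the enclosed area. We prove the following.

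- The gain cannot exceed the price at a strong local minimum, whatever the structure of the control and of the contact set (Theorem 3.1).
- For regular extremals, this condition is what the switching-time test lacks, up to the usual difference between a strict and a nonstrict inequality (Theorem 3.2).
- The condition is automatic in important cases, and has an explicit sharp form at a corner where the admissible constraint rates form a square (Theorem 3.3).
- It can fail at a strict weak local minimum that passes the switching-time test (Theorem 3.4).

Regularity is defined in Section 2. It excludes singular arcs, constraints of higher order, and contact at the endpoints.

We use Goh's transformation [7] and, for Theorem 3.1, the method of high-order needle variations [8]. The closest result in spirit is Dmitruk's condition for singular extremals without state constraints [5], which also tests closed curves with velocities in the control set.

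Section 2 collects definitions and three lemmas. The theorems are stated and proved in Section 3.

## 2. Notations and Terminology

A hat denotes evaluation along a fixed admissible process $(\hat x,\hat u)$. Multipliers are row vectors. For $v\in\mathbb R^m$ we regard $Fv$ and $f^v:=f(\cdot,v)$ as vector fields, and $[X,Y]:=DY\,X-DX\,Y$. The tangent cone to $S$ at $z$ is $\operatorname{Tan}(z|S)$.

A *multiplier* is a nonzero triple $(\lambda,\beta,\mu)$, with $\lambda\ge0$, $\beta\in\mathbb R^{n_0}$ and $\mu$ an $\mathbb R^\kappa$-valued measure, together with a function $p$ of bounded variation. With $L:=\lambda\ell+\beta b$ and $\sigma:=p\hat F$, they must satisfy

$$\int d\mu\,(y-\hat k)\ge0\quad\text{for all continuous } y:[0,T]\to S,\tag{2.1}$$

$$dp=-p\hat f_x\,dt+d\mu\,\hat k_x,\qquad p(0-)=-\hat L_{x_0},\qquad p(T)=\hat L_{x_1},\tag{2.2}$$

$$\sigma(t)\hat u(t)=\min_{v\in U}\sigma(t)v\quad\text{for a.e. } t.\tag{2.3}$$

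Let $\rho$ be the density of the absolutely continuous part of $\mu$, and put

$$a(t):=\hat k_x(t)\hat F(t),\qquad G_t(v,v'):=p(t)[Fv,Fv'](\hat x(t)).$$

Differentiating $\sigma$ gives, for a.e. $t$ and all $v$,

$$p\,[Fv,f^{\hat u}](\hat x)=\rho\,a\,v-\dot\sigma v.\tag{2.4}$$

LEMMA 2.1. *Let $(x,u)$ and $(\tilde x,\tilde u)$ be processes that stay in a fixed bounded set on an interval $[t_0,t_1]$ of length $O(\varepsilon)$. Put $z:=x-\tilde x$ and $W(t):=\int_{t_0}^t(u-\tilde u)$. Then*

$$z(t)=z(t_0)+F(\tilde x(t))W(t)+\tfrac12D(FW(t))FW(t)+\int_{t_0}^t[FW,f^{\tilde u+\dot W/2}]+O(\varepsilon^3+\varepsilon|z(t_0)|),$$

*where the third and fourth terms are evaluated at $\tilde x(t_0)$.*

*Proof.* The function $\zeta:=z-z(t_0)-F(\tilde x)W$ satisfies
$$\dot\zeta=[FW,f^{\tilde u}]+D(F\dot W)FW+O(|\zeta|+|z(t_0)|+\varepsilon^2).$$
With the point of evaluation frozen,
$$D(F\dot W)FW=\tfrac12[FW,F\dot W]+\tfrac12\tfrac{d}{dt}\big(D(FW)FW\big).\tag{2.5}$$
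Integration gives the result. □

In the rest of this section, $U$ is a convex polytope and $S=\mathbb R^\kappa_+$. We fix a multiplier with $\lambda=1$ and $d\mu=\rho\,dt$. Let $A(t):=\{j\mid\hat k_j(t)=0\}$. Let $U(t)$ be the face of $U$ on which $\sigma(t)$ is minimal, and let $E(t)$ be the linear space parallel to it. For an index set $A$, the matrix $a_A$ consists of the rows $a_j$, $j\in A$.

The process is a *regular extremal* if there are times $0=\tau_0<\dots<\tau_{N+1}=T$ with the following properties.

$(R_1)$ On each arc $(\tau_l,\tau_{l+1})$, the sets $A(t),U(t),E(t)$ have constant values $A_l,U_l,E_l$. These values persist at $t=0$ and $t=T$, and $A_0=A_N=\emptyset$.

$(R_2)$ On the closed arc, $a_{A_l}(t):E_l\to\mathbb R^{A_l}$ is bijective. The functions $\hat u$ and $\rho$ extend continuously to the closed arc, with $\hat u\in\operatorname{ri}U_l$ and $\rho_j>0$ for $j\in A_l$.

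For $t\in(0,T)$, write $A^\pm,U^\pm,E^\pm,u^\pm,\rho^\pm$ for the one-sided values at $t$. Put
$$d:=u^+-u^-,\qquad \gamma:=p(t)[f^{u^+},f^{u^-}](\hat x(t)).$$

$(R_3)$ At each *junction* $t=\tau_1,\dots,\tau_N$,
$$A(t)=A^-\cup A^+,\qquad \dim U(t)=|A^-\cap A^+|+1,\qquad d\ne0.$$
If $A^-=A^+$, then also $\gamma>0$.

Thus a junction is an entry, an exit, an exchange of two constraints, or a simple switching. Without state constraints, these are the usual assumptions on a regular bang-bang extremal.

Define $\Lambda^\pm(v):=p(t)[Fv,f^{u^\pm}](\hat x(t))$. By (2.4) and the definition of $\gamma$,

$$\Lambda^\pm(v)=\rho^\pm a(t)v\quad(v\in E^\pm),\qquad\Lambda^\pm(d)=\gamma.\tag{2.6}$$

Let $e^\pm\in E^\pm$ be the vector with $a_je^\pm=1$ for all $j\in A^\pm$.

LEMMA 2.2. *Let $t\in(0,T)$.*

(a) *If $A^\pm\not\subset A^\mp$, then $A^\pm\setminus A^\mp$ has one element and $E^\pm=E(t)$. If $t$ is a junction and $A^\pm\subset A^\mp$, then $E(t)=E^\pm\oplus\mathbb Rd$.*

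(b) *We have $\pm\dot{\hat k}_j(t\pm)>0$ for $j\in A(t)\setminus A^\pm$, and $\gamma>0$ at every junction.*

(c) *There is $e\in E(t)$ with $a_je\ge1$ for all $j\in A(t)$, such that $e$ is tangent to $U(t)$ at $u^-$ and $-e$ is tangent to $U(t)$ at $u^+$.*

*Proof.* If $t$ is not a junction, only (c) needs proof, and $e=e^+$ works.

Let $t$ be a junction. Continuity of $\sigma$ gives $U^\pm\subset U(t)$. Moreover, $\dim U^\pm=|A^\pm|$, and $a_jd=\dot{\hat k}_j(t+)-\dot{\hat k}_j(t-)$ vanishes for $j\in A^-\cap A^+$. Now (a) follows from $(R_2)$ and $(R_3)$.

If $j\in A^+\setminus A^-$, then $a_{A^+}$ is injective on $E(t)$, so $-\dot{\hat k}_j(t-)=a_jd\ne0$. This number is positive because $\hat k_j\ge0$. By (2.6), $\gamma=\rho_j^+a_jd>0$. The case $j\in A^-\setminus A^+$ is symmetric. This proves (b).

The smallest face containing $(u^-+u^+)/2$ contains $U^-$ and $U^+$, so it equals $U(t)$ by (a). Hence $d$ and $-d$ are interior, relative to $E(t)$, to the tangent cones at $u^-$ and $u^+$, respectively. Take $e=e^++Kd$ with $K$ large. □

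Near the $l$-th arc, let $u_l(x)\in\operatorname{aff}U_l$ be the solution of $k'_{A_l}(x)f(x,u)=0$. The field $X_l(x):=f(x,u_l(x))$ leaves the manifold $\Sigma_l:=\{k_{A_l}=0\}$ invariant. Call a junction *free* if $A^+\subset A^-$, and *forced* otherwise.

A *structured trajectory* starts at a time $s\in[\tau_l,\tau_{l+1})$ from a point of $\Sigma_l$ that is near $\hat x(s)$ and satisfies $k\ge0$. It follows $X_l,X_{l+1},\dots$ in turn. Near a free junction it changes field at a prescribed time. Near a forced junction it changes field when the new constraint vanishes. By Lemma 2.2(b), these hitting times are $C^2$ functions of the data, and the trajectory satisfies (1.3) and (1.4).

Let $\theta$ consist of the initial state and the free junction times, and let $(x^\theta,u^\theta)$ be the resulting process on $[0,T]$. Write $\boldsymbol\ell(\theta),\boldsymbol b(\theta),\boldsymbol L(\theta)$ for the values of $\ell,b,L$ at its endpoints. The *switching-time problem* is

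$$(\mathcal{SP})\qquad\text{Minimize }\boldsymbol\ell(\theta)\ \text{ subject to }\ \boldsymbol b(\theta)=0.$$

The reference process corresponds to $\hat\theta$.

LEMMA 2.3. *We have $\boldsymbol L'(\hat\theta)=0$. If $z$ is the difference of two structured trajectories with the same starting time $s$ and the same free junction times, then*

$$\|z\|_\infty\le C|z(s)|,\qquad p(T)z(T)=p(s)z(s)+o(1)|z(s)|.\tag{2.7}$$

*Here $o(1)\to0$ as the starting points and the junction times tend to their reference values, uniformly for $s$ in compact subsets of $[\tau_l,\tau_{l+1})$.*

*Proof.* Let $\xi$ be the derivative, at $\hat x$, of a family of structured trajectories. On the $l$-th arc, $\dot\xi=\hat f_x\xi+\hat Fv$ with $v\in E_l$, and $k'_{A_l}(\hat x)\xi=0$. Hence $\frac d{dt}(p\xi)=\sigma v+\rho\hat k_x\xi=0$. At a junction, $\xi$ jumps by a multiple of $\hat Fd$, and $\sigma d=0$. Thus $p\xi$ is constant. The assertions follow from (2.2) and the $C^1$ dependence of the junction times and terminal state on the data. □

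Fix $t\in(0,T)$. For $\pm s>0$, set $\bar u(s):=u^\pm$ and $\bar k_j(s):=s\,\dot{\hat k}_j(t\pm)$. An *excursion at $t$* is a Lipschitz function $w:\mathbb R\to E(t)$ with compact support such that

$$\bar u+\dot w\in U(t)\ \text{ a.e.},\qquad \bar k_j+a_j(t)w\ge0\quad(j\in A(t)).\tag{2.8}$$

With $\pm$ denoting the sign of $s$, put

$$\mathcal A_t(w):=\int_{\mathbb R}\Big(\Lambda^\pm(w)+\tfrac12G_t(w,\dot w)\Big)ds.\tag{2.9}$$

The *area condition* holds at $t$ if $\mathcal A_t(w)\ge0$ for all excursions. It holds *strictly* if there is $c_t>0$ with $\mathcal A_t(w)\ge c_t\|w\|_1$ for all excursions. Inside an arc, the first term of (2.9) is a length weighted by the multiplier, and the second is a signed area.

Integration by parts gives $\int G_t(w,\dot w)-\int G_t(W,\dot W)=\int G_t(w-W,\dot w+\dot W)$. Hence, for compactly supported functions with a common Lipschitz bound,

$$|\mathcal A_t(w)-\mathcal A_t(W)|\le C\|w-W\|_1.\tag{2.10}$$

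## 3. Main Results

In the first theorem, $U$ and $S$ are as in Section 1 and no regularity is assumed. A *loop* is a piecewise affine $w:[0,1]\to\mathbb R^m$ with $w(0)=w(1)=0$. Let $\Omega_w$ be the measurable set of those $t$ for which

$$\hat u(t)+\dot w(s)\in U\ \text{ for a.e. } s,\qquad a(t)w(s)\in\operatorname{int}\operatorname{Tan}(\hat k(t)|S)\ \text{ for } 0<s<1.$$

THEOREM 3.1. *Let $(\hat x,\hat u)$ be a strong local minimum of $(\mathcal P)$. Then there is a multiplier such that, for every loop $w$,*

$$\int_0^1\Big(\rho(t)a(t)w(s)+\tfrac12G_t(w(s),\dot w(s))\Big)ds\ge0\qquad\text{for a.e. } t\in\Omega_w.\tag{3.1}$$

Where $\hat k\in\operatorname{int}S$ and $\hat u\in\operatorname{int}U$, small loops can be reversed, and (3.1) becomes Goh's condition $G_t=0$.

*Proof.* For $v\in U$ and for a loop $w$, define

$$\Delta_v(t):=\hat F(t)(v-\hat u(t)),\qquad \Delta_w(t):=\chi_{\Omega_w}(t)\int_0^1[Fw,f^{\hat u(t)+\dot w/2}](\hat x(t))\,ds.$$

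Let $t_0\in(0,T)$ be a Lebesgue point of $\hat u$. Using the control $v$ on $[t_0,t_0+\eta]$ displaces the state by $\eta\Delta_v(t_0)+o(\eta)$.

Suppose in addition that $t_0\in\Omega_w$ is a density point of $\Omega_w$. Extend $w$ by zero, put $\varepsilon:=\sqrt\eta$, and for $t\ge t_0$ let

$$s(t):=\varepsilon^{-1}\operatorname{meas}(\Omega_w\cap[t_0,t]),\qquad W(t):=\varepsilon w(s(t)),\qquad u:=\hat u+\dot W.$$

Then $u\in U$ a.e., and $u=\hat u$ outside an interval of length $\varepsilon+o(\varepsilon)$. By Lemma 2.1, the displacement is $\eta\Delta_w(t_0)+o(\eta)$. We call both modifications *needles of size $\eta$*. The resulting trajectory is continuous in $\eta\ge0$, because the control is weak\* continuous in $\eta$ and $f$ is affine in $u$.

Let $\mathcal K$ be the convex cone of all solutions of
$$\dot\xi=\hat f_x\xi+\sum_i\alpha_i\Delta_i.$$
Here the sum is finite, the $\alpha_i\ge0$ are bounded and measurable, and each $\Delta_i$ is some $\Delta_v$ or $\Delta_w$. Write $\ell'\xi$ and $b'\xi$ for the linearized endpoint functions. We claim that if $b'\mathcal K=\mathbb R^{n_0}$, then no $\xi\in\mathcal K$ satisfies

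$$\ell'\xi<0,\qquad \hat k+\hat k_x\xi\in\operatorname{int}S\ \text{ on }[0,T],\qquad b'\xi=0.\tag{3.2}$$

Otherwise there are $\xi^0,\dots,\xi^{n_0}\in\mathcal K$ that satisfy the first two conditions and whose images $b'\xi^j$ are the vertices of a simplex around $0$.

For each term $\alpha_i\Delta_i$ of each $\xi^j$, divide $[0,T]$, or $\Omega_w$, into finitely many measurable cells of small diameter on which $\Delta_i$ oscillates little. On a cell of positive measure, replace $\alpha_i\Delta_i\,dt$ by a point mass $\lambda_\nu\Delta_i(t_\nu)$. Here $\lambda_\nu$ is the integral of $\alpha_i$ over the cell, and $t_\nu$ is a point of the cell where the needle is available. Choose all the $t_\nu$ distinct. The resulting solutions $\tilde\xi^j$ are as uniformly close to $\xi^j$ as we wish, and the $\lambda_\nu$ are as small as we wish.

Given convex weights $c_j$ and a small $h>0$, start at $\hat x(0)+h\sum c_j\xi^j(0)$. At the points belonging to $\xi^j$, apply needles of size $hc_j\lambda_\nu$. Outside the needles, $x=\hat x+h\sum c_j\tilde\xi^j+o(h)$, uniformly in the weights. Inside a loop needle, Lemma 2.1 gives

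$$k(x(t))=\hat k(t)+\varepsilon a(t_\nu)w(s(t))+h\Big(\hat k_x(t)\sum c_j\tilde\xi^j(t_\nu-)+O(\lambda_\nu)+o(1)\Big).$$

The constant in $O(\lambda_\nu)$ depends only on the data. For an ordinary needle the same formula holds without the term containing $w$.

If the cells are fine enough, $\hat k(t)$ plus the expression in parentheses lies in $S$. For small $h$, the point $\hat k(t)+2\varepsilon a(t_\nu)w(s)$ also lies in $S$. Indeed, by convexity it suffices to check the finitely many inner vertices of $w$, and their images are interior to the tangent cone. So (1.3) holds by convexity, both inside and outside the needles.

Brouwer's theorem gives weights for which $b=0$. The cost is then below $\hat\ell$, a contradiction. The claim is proved.

If $b'\mathcal K=\mathbb R^{n_0}$, the convex set
$$\{(\ell'\xi+c,\ b'\xi,\ \hat k+\hat k_x\xi-y)\mid \xi\in\mathcal K,\ c>0,\ y\in C([0,T],\operatorname{int}S)\}$$
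has nonempty interior and misses $0$. Separation gives $(\lambda,\beta,\mu)\ne0$ with $\lambda\ge0$, (2.1), and
$$\lambda\ell'\xi+\beta b'\xi-\int d\mu\,\hat k_x\xi\ge0\qquad(\xi\in\mathcal K).$$
If $b'\mathcal K\neq\mathbb R^{n_0}$, the same holds with $\lambda=0$, $\mu=0$ and some $\beta\ne0$.

Define $p$ by the equation and the terminal condition in (2.2). The last inequality becomes
$$(\hat L_{x_0}+p(0-))\xi(0)+\sum_i\int\alpha_i\,p\Delta_i\,dt\ge0.$$
This yields the initial condition in (2.2). It yields (2.3) through a countable dense subset of $U$. It also yields $p\Delta_w\ge0$ a.e.

Finally, for a.e. $t\in\Omega_w$, (2.3) gives $\sigma(t)\dot w\ge0$. Since $w$ is closed, $\sigma(t)w\equiv0$. Hence $\dot\sigma(t)w\equiv0$ for a.e. $t\in\Omega_w$, and (2.4) turns $p\Delta_w\ge0$ into (3.1). □

The next theorem is the main result.

THEOREM 3.2. *Let $U$ be a convex polytope, let $S=\mathbb R^\kappa_+$, and let $(\hat x,\hat u)$ be a regular extremal.*

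(i) *Assume that $\boldsymbol b'(\hat\theta)$ is onto. If $(\hat x,\hat u)$ is a strong local minimum, then $\hat\theta$ is a local minimum of $(\mathcal{SP})$ and the area condition holds at every $t\in(0,T)$.*

(ii) *Assume that $\boldsymbol b'(\hat\theta)$ is onto. If $\hat\theta$ is a local minimum of $(\mathcal{SP})$ and the area condition holds strictly at every $t\in(0,T)$, then $(\hat x,\hat u)$ is a strong local minimum.*

(iii) *Assume that $\boldsymbol L''(\hat\theta)$ is positive definite on $\ker\boldsymbol b'(\hat\theta)$ and that the area condition holds strictly at every $t\in(0,T)$. Then there is $c>0$ such that all admissible processes with $\|x-\hat x\|_\infty$ small satisfy*
$$\ell(x(0),x(T))\ge\hat\ell+c\|x-\hat x\|_\infty^2.$$

*Proof of* (i). The first assertion holds because $x^\theta$ satisfies (1.3) and (1.4).

Suppose that $\mathcal A_{t_0}(w)<0$ for an excursion supported in $(-R,R)$. Write $a=a(t_0)$, and take $e$ from Lemma 2.2. Replace $w$ by $(1-\varepsilon)w+\varepsilon^2(R-|s|)_+e$ with $\varepsilon$ small. We still have $\mathcal A_{t_0}(w)<0$. In addition, there is $c>0$ such that, for $0\le\pm s\le R$,

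$$\begin{aligned}&\bar u+\dot w+v\in U(t_0)&&(v\in E^\pm,\ |v|\le c),\\ &a_jw\ge c(R-|s|)&&(j\in A^\pm),\\ &\bar k_j+a_jw\ge c&&(j\in A(t_0)\setminus A^\pm).\end{aligned}\tag{3.3}$$

Let $h>0$ be small and let $|\theta-\hat\theta|\le h^{3/2}$. If $t_0$ is a junction, let $t^\theta$ be the corresponding junction time of $x^\theta$. Otherwise let $t^\theta=t_0$. Put $s=(t-t^\theta)/h$.

Follow $x^\theta$ until $s=-R$. For $|s|\le R$, use the control $u=u^\theta+\dot w(s)+v$. By $(R_2)$, we can choose the feedback $v\in E^\pm$ so that

$$k_{A^-}(x)=h\,a_{A^-}w(s)\quad(s\le0),\qquad k_{A^+}(x)=h\,a_{A^+}w(s)+(1-s/R)\varrho\quad(s\ge0),$$

where $\varrho:=k_{A^+}(x(t^\theta))-h\,a_{A^+}w(0)$.

We find in turn that $v=O(h)$ for $s\le0$, that $\varrho=O(h^2)$, and that $v=O(h)$ for $s\ge0$. Also $k_j(x)=h(\bar k_j+a_jw)+O(h^2)$ for $j\in A(t_0)$. Hence (3.3) implies (1.3) and (1.4).

The function $W=\int(u-u^\theta)$ takes values in $E(t_0)$ and equals $hw(s)+O(h^2)$. By Lemma 2.1, at $s=R$ the difference $z=x-x^\theta$ satisfies
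$$z=O(h^2),\qquad p(t_0)z=h^2\mathcal A_{t_0}(w)+O(h^3).$$
At that time $k_{A^+}(x)=0$. So we may continue $x$ as a structured trajectory, with the remaining free junction times taken from $\theta$. By Lemma 2.3, its endpoints satisfy

$$b=\boldsymbol b'(\hat\theta)(\theta-\hat\theta)+O(h^2),\qquad L=\hat\ell+h^2\mathcal A_{t_0}(w)+o(h^2).$$

The endpoints are continuous in $\theta$, so Brouwer's theorem gives $\theta$ with $b=0$. The cost is then less than $\hat\ell$, a contradiction.

*Proof of* (ii) *and* (iii). We first show that a function which nearly satisfies (2.8) is close to an excursion.

PROPOSITION 3.1. *Fix $t\in(0,T)$. There is $C$ such that the following holds for all small $\varepsilon>0$ and all $\eta\ge0$. Let $W:\mathbb R\to E(t)$ be Lipschitz and vanish outside a compact interval $I'\ni0$. Suppose that, for $\pm s>0$ and $j\in A(t)$,*

$$\bar u+\dot W\in U(t)+\{v\in E^\pm\mid|v|\le\varepsilon\},\qquad(1+\varepsilon)\bar k_j+a_jW\ge-\varepsilon|W|-\eta.\tag{3.4}$$

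*Then some excursion $w$ satisfies*
$$\|w-W\|_1\le C\big(\varepsilon\|W\|_1+\eta|I'|+\eta^2/\varepsilon\big).$$

*Proof.* Put
$$\psi(s):=\varepsilon|W(s)|+(\eta-\varepsilon\operatorname{dist}(s,I'))_+.$$
Then $(1+\varepsilon)\bar k_j+a_jW\ge-\psi$ on $\mathbb R$. Let $\psi_0(s)$ be the minimum of $\psi$ between $0$ and $s$, and let $\psi_1:=\psi-\psi_0$. Both functions are $C\varepsilon$-Lipschitz, and $0\le\psi_1\le C\varepsilon|s|$. The function $\psi_0$ is nondecreasing for $s<0$ and nonincreasing for $s>0$.

For a large constant $K$, define
$$w:=(1-K\varepsilon)W+\psi_0e+\psi_1e^\pm.$$
Then $\bar u+\dot w=(1-K\varepsilon)v_1+K\varepsilon(u^\pm+v_2)$ with $v_1\in U(t)$ and $|v_2|\le C/K$. By Lemma 2.2(c), $v_2$ is tangent to $U(t)$ at $u^\pm$. Since $U(t)$ is a polytope, $u^\pm+v_2\in U(t)$ when $K$ is large.

For $j\in A^\pm$ we have $\bar k_j=0$ and $a_jw\ge-\psi+\psi_0+\psi_1=0$. For the other $j\in A(t)$ we have $\bar k_j\ge c|s|$, so
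$$\bar k_j+a_jw\ge(K-1)\varepsilon\bar k_j-C\psi_1\ge0$$
when $K$ is large. Thus $w$ is an excursion. The estimate follows by integrating $\psi$. □

Now assume the strict area condition. Take a sequence of admissible processes $(x,u)$ with $\|x-\hat x\|_\infty\to0$. We omit its index, and $o(1)$ refers to this sequence.

Every weak\* cluster point $u^*$ of the controls satisfies $\hat F(u^*-\hat u)=0$. Thus $u^*\in U(t)$ and $a(u^*-\hat u)=0$ a.e., so $u^*=\hat u$ by $(R_2)$. Hence $u\to\hat u$ weak\*. Put
$$y(t):=\sum_{j\in A(t)}k_j(x(t))\ge0.$$

PROPOSITION 3.2. *Let $t_0\in[0,T]$, and let $\delta>0$ be sufficiently small. Let $s_0$ and $s_1$ range over fixed compact subsets of $(t_0-\delta,t_0)$ and $(t_0,t_0+\delta)$, except that $s_0=0$ if $t_0=0$, and $s_1=T$ if $t_0=T$.*

*Then there are structured trajectories $\tilde x$ on $I:=[s_0,s_1]$ and numbers $0\le D=o(1)$ with the following properties. The trajectories and their junction times converge to those of the reference process. With $z:=x-\tilde x$ and $Y:=y(s_0)+y(s_1)$,*

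$$\int_I|z|\le CD,\qquad|z(s_0)|\le Cy(s_0),\qquad|z(s_1)|\le C(D+Y),\tag{3.5}$$

$$p(s_1)z(s_1)-p(s_0)z(s_0)\ge cD-o(1)Y.\tag{3.6}$$

*Proof.* Take $\delta$ so small that no $\tau_l\ne t_0$ is within $\delta$ of $t_0$. The constants $c,C>0$ below do not depend on $\delta$, while the terms $o(1)$ may. If $t_0\in\{0,T\}$, then $E(t_0)=\{0\}$, the function $W$ below vanishes, and Step 3 is not needed.

*Step 1: construction.* Let $u'$ be the projection of $u$ onto $U(t_0)$, and let $P:=\int_I|u-u'|$. Since $U$ is a polytope,

$$\sigma(t_0)(u-u')\ge c|u-u'|.\tag{3.7}$$

On $I$ we have $\hat u\in U(t_0)$, so the left side equals $\sigma(t_0)(u-\hat u)$. Hence $P=o(1)$.

By $(R_2)$ and the inverse function theorem, we can write
$$x(s_0)=\tilde x(s_0)+F(\tilde x(s_0))W_0,$$
where $k_{A^-}(\tilde x(s_0))=0$, $W_0\in E^-$ and $|W_0|\le Cy(s_0)$. Let $(\tilde x,\tilde u)$ be the structured process starting at this point. Put

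$$W(t):=W_0+\int_{s_0}^t(u'-\tilde u)\in E(t_0).$$

We arrange that $W(s_1)\in E^+$. By Lemma 2.2(a), this is automatic unless $t_0$ is a free junction. In that case let $\tilde x$ switch at $t_0+\vartheta$. In the splitting $E^+\oplus\mathbb Rd$, the $d$-coordinate of $W(s_1)$ is continuous in $\vartheta$. It equals $\vartheta+O(\vartheta^2)+o(1)$, because $\hat u-\tilde u\in E^+$ after both switchings. It therefore vanishes for some $\vartheta=o(1)$, which we choose.

Now $\|W\|_\infty=o(1)$. Set
$$Q:=\int_I|W|,\qquad D:=P+Q,\qquad B:=|W(s_0)|+|W(s_1)|.$$
The function $\zeta:=z-F(\tilde x)W$ vanishes at $s_0$ and satisfies $|\dot\zeta|\le C(|\zeta|+|W|+|u-u'|)$. Hence

$$\|\zeta\|_\infty\le CD.\tag{3.8}$$

Since $k_{A^+}(\tilde x(s_1))=0$ and $W(s_1)\in E^+$, $(R_2)$ and (3.8) give $|W(s_1)|\le C(y(s_1)+D)$. Thus $B\le C(D+Y)$, and (3.5) follows.

*Step 2: expansion.* Translate the time variable of $x,u,\tilde x,\tilde u$ by $o(1)$, so that the junction of $\tilde x$, if there is one, falls at $t_0$. By (3.5), this changes the left side of (3.6) by $o(1)(D+Y)$. Take $t_0$ as the origin of time. Now $\tilde u-\hat u=o(1)$ uniformly.

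Put $\tilde\sigma:=pF(\tilde x)$. The adjoint equation gives

$$\frac d{dt}(pz)=\tilde\sigma(u-u')+\tilde\sigma\dot W+\rho\hat k_xz+p\,D(F(u-\tilde u))(\hat x)\,z+o(1)|z|.$$

We integrate the first four terms over $I$.

1. By (3.7), the first contributes at least $cP$ when $\delta$ is small.
2. We have $\sigma W=0$ at both ends of $I$, since $W(s_0)\in E^-$ and $W(s_1)\in E^+$. Also, $\tilde\sigma-\sigma$ and its derivative are uniformly $o(1)$. So the second term contributes $-\int_I\dot\sigma W+o(1)(Q+B)$.
3. By (3.8), the third contributes $\int_I\rho aW+O(\delta)D$.
4. In the fourth, insert $u-\tilde u=\dot W+(u-u')$ and $z=F(\tilde x)W+\zeta$, and freeze the coefficients at $t_0$. By (2.5) and (3.8), it contributes $\frac12\int_IG_{t_0}(W,\dot W)+O(\delta)D+O(B^2)$.

Extend $W$ beyond each end of $I$ by moving it straight to $0$ with speed $\delta$. This adds at most $B^2/\delta=o(1)B$ to $\|W\|_1$. Using (2.4) and freezing the coefficients once more, we obtain

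$$pz\Big|_{s_0}^{s_1}\ge cP+\mathcal A_{t_0}(W)-C\delta D-o(1)(D+B).\tag{3.9}$$

*Step 3: use of the area condition.* We check (3.4) with $\varepsilon=C\delta$ and $\eta=CD$.

On $I$ we have $\bar u+\dot W=u'+(\bar u-\tilde u)$, where $\bar u-\tilde u\in E^\pm$ has size $O(\delta)$. For $j\in A(t_0)$, Lemma 2.2(b) gives $k_j(\tilde x)\le(1+C\delta)\bar k_j$. Hence, by (3.8),
$$0\le k_j(x)\le(1+C\delta)\bar k_j+a_j(t_0)W+C\delta|W|+CD.$$
Both conditions persist outside $I$. There $W$ is an end value multiplied by a factor in $[0,1]$, its derivative lies in $E^\pm$, and $\bar k_j$ is nondecreasing in $|s|$.

We may take $|I'|\le2\delta+o(1)$. Proposition 3.1 gives an excursion $w$ with
$$\|w-W\|_1\le C\delta D+o(1)(D+B).$$
By (2.10) and the strict area condition,
$$\mathcal A_{t_0}(W)\ge cQ-C\delta D-o(1)(D+B).$$
Insert this into (3.9), take $\delta$ small, and use $B\le C(D+Y)$. This proves (3.6). □

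We now join the local estimates. Choose a minimal finite cover of $[0,T]$ by intervals $(t_i-\delta_i,t_i+\delta_i)$ given by Proposition 3.2, with centres $0=t_1<\dots<t_q=T$. Every junction is one of the centres. For $i<q$, fix a nondegenerate compact interval $K_i\subset(t_i,t_{i+1})$ contained in both adjacent members of the cover. Let $s_i$ minimize $y$ on $K_i$, and put $s_0=0$ and $s_q=T$.

Apply Proposition 3.2 on each $[s_{i-1},s_i]$ to obtain $\tilde x_i,z_i,D_i$, and put $D:=\sum D_i$. On $K_i$, the constraints active for $\hat x$ vanish along $\tilde x_i$ and $\tilde x_{i+1}$. Hence, by (3.5),
$$|K_i|\,y(s_i)\le\int_{K_i}y\le CD.$$
Therefore the end values of all the $z_i$ are $O(D)$, and

$$\sum_i pz_i\Big|_{s_{i-1}}^{s_i}\ge cD.\tag{3.10}$$

Let $\theta$ consist of $x(0)=\tilde x_1(0)$ and the free junction times of the $\tilde x_i$. Then $\theta\to\hat\theta$. Continue each $\tilde x_i$ to time $T$ with these junction times. Consecutive continuations differ at $s_i$ by $z_i(s_i)-z_{i+1}(s_i)=O(D)$. Applying (2.7) to each pair and summing, we get

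$$\|x-x^\theta\|_1+|x(T)-x^\theta(T)|\le CD,\qquad p(T)(x(T)-x^\theta(T))=\sum_i pz_i\Big|_{s_{i-1}}^{s_i}+o(1)D.$$

Since $p(T)=\hat L_{x_1}$ and $b(x(0),x(T))=0$, (3.10) gives

$$\ell(x(0),x(T))\ge\boldsymbol L(\theta)+cD,\qquad|\boldsymbol b(\theta)|\le CD.\tag{3.11}$$

In case (ii), there is $\theta'$ with $\boldsymbol b(\theta')=0$ and $|\theta'-\theta|\le CD$. Since $\boldsymbol L'(\hat\theta)=0$,
$$\boldsymbol L(\theta)\ge\boldsymbol\ell(\theta')-o(1)D\ge\hat\ell-o(1)D.$$
By (3.11), $\ell(x(0),x(T))\ge\hat\ell$ for all large indices.

In case (iii), for some $K$ we have $\boldsymbol L(\theta)+K|\boldsymbol b(\theta)|^2\ge\hat\ell+c|\theta-\hat\theta|^2$ near $\hat\theta$. So (3.11) gives
$$\ell(x(0),x(T))\ge\hat\ell+c\big(D+|\theta-\hat\theta|^2\big).$$
The functions $x-x^\theta$ are uniformly Lipschitz and bounded, so $\|x-x^\theta\|_\infty^2\le C\|x-x^\theta\|_1\le CD$. Also $\|x^\theta-\hat x\|_\infty\le C|\theta-\hat\theta|$. The growth inequality therefore holds for all large indices.

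The sequence was arbitrary, so (ii) and (iii) follow. □

It remains to decide when the area condition holds.

THEOREM 3.3. *Let $(\hat x,\hat u)$ be a regular extremal and let $t\in(0,T)$.*

(a) *If $G_t$ vanishes on $E(t)$, the area condition holds strictly at $t$.*

(b) *If $|A(t)|\le1$, the area condition holds strictly at $t$.*

(c) *Let $t$ lie inside an arc with $A(t)=A=\{1,2\}$, and suppose that $a_A(t)(U(t)-\hat u(t))=[-1,1]^2$. Let $e_1,e_2$ be the basis of $E(t)$ dual to $a_1,a_2$. Then the area condition holds at $t$ if and only if*

$$|G_t(e_1,e_2)|\le g^*:=\tfrac12\Big(\rho_1+\rho_2+\sqrt{(\rho_1+\rho_2)^2+12\rho_1\rho_2}\Big).\tag{3.12}$$

*It holds strictly if and only if this inequality is strict.*

*Proof.* (a) We show that every excursion satisfies

$$\Lambda^\pm(w(s))\ge c|w(s)|\qquad(\pm s>0).\tag{3.13}$$

If $E^\pm=E(t)$, this follows from (2.6), $(R_2)$ and $a_{A^\pm}w\ge0$.

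Otherwise $U^\pm$ is a facet of $U(t)$. Write $w=w'+\vartheta d$ with $w'\in E^\pm$. Then $a_{A^\pm}w'=a_{A^\pm}w\ge0$. The control constraint gives $\mp\dot\vartheta\ge0$, and $\vartheta$ vanishes for large $|s|$, so $\vartheta\ge0$. Thus $\Lambda^\pm(w)=\rho^\pm aw'+\gamma\vartheta\ge c|w|$. This proves (3.13), and hence (a).

(b) By (a), we may assume that $\dim E(t)\ge2$. Then $t$ is a junction, $A^-=A^+=\{j\}$, and $U(t)$ is a polygon with distinct sides $U^\pm$.

Put $y:=a_jw\ge0$. Since $E(t)$ is a plane and $y$ is a coordinate on it, integration by parts gives $|\int G_t(w,\dot w)|\le C\int y$. By (3.13),
$$c\|w\|_1\le\mathcal A_t(w)+C\int y.$$
So it suffices to prove that $\mathcal A_t(w)\ge c\int y$.

Let $V$ be the three-dimensional span of $\{1\}\times U(t)$. Identify $(v_0,v)\in V$ with the field $v_0f_0+Fv$, and put $\omega(X,X'):=p(t)[X,X'](\hat x(t))$ and $X^\pm:=(1,u^\pm)$. Let $\alpha^\pm$ be the linear form on $V$ that vanishes on $\{1\}\times U^\mp$ and equals $1$ at $X^\pm$. Both forms are nonnegative on $\{1\}\times U(t)$.

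The forms $\alpha^+,\alpha^-$ and $X\mapsto k_j'X(\hat x(t))$ are coordinates on $V$, with dual basis $X^+,X^-,Z$. The vector $(0,e^\pm)-Z$ is a multiple of $X^\pm$. So (2.6) gives $\omega(Z,X^\pm)=\rho_j^\pm$.

The path $\Gamma(s):=sX^\pm+(0,w(s))$ has coordinates $\alpha^+(s),\alpha^-(s),y(s)$. The functions $\alpha^\pm$ are nondecreasing, with $\alpha^+=0$ near $-\infty$ and $\alpha^-=0$ near $+\infty$. Integration by parts gives

$$\mathcal A_t(w)=\tfrac12\int\omega(\Gamma,\dot\Gamma)=\gamma\int\alpha^+\dot\alpha^-+\int y\,(\rho_j^+\dot\alpha^++\rho_j^-\dot\alpha^-).$$

The first term on the right is nonnegative. The first component of $\dot\Gamma$ equals $1$, so $\dot\alpha^++\dot\alpha^--1$ is a constant multiple of $\dot y$. Since $\int y\dot y=0$, we obtain $\mathcal A_t(w)\ge\min(\rho_j^+,\rho_j^-)\int y$.

(c) In the coordinates $y=a_Aw$, the excursions are the compactly supported curves with $y\ge0$ and $|\dot y_i|\le1$. Put
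$$r:=y_1+y_2,\qquad q:=y_2-y_1,\qquad M:=\rho_1y_1+\rho_2y_2.$$
Then $|q|\le r$ and $|\dot r|+|\dot q|\le2$. The form $y_1\,dy_2-\frac12r\,dq$ is exact. Reversing $s$ changes the sign of the area term. We may therefore assume that
$$2\mathcal A_t=\int(2M-g\,r\dot q),\qquad g:=|G_t(e_1,e_2)|.$$

Put $\bar\rho:=(\rho_1+\rho_2)/2$ and $\vartheta_i:=(g^*-\rho_i)/(g^*+\rho_i)\in(0,1)$. The quadratic equation satisfied by $g^*$ is equivalent to $\sum_i(g^*+\rho_i)\vartheta_i^2=2\bar\rho$. Define the $C^1$ function

$$\begin{aligned}\Phi:={}&(g^*-\bar\rho)rq-\tfrac14(\rho_2-\rho_1)q^2+\tfrac12\big(\bar\rho-(g^*+\rho_2)\vartheta_2^2\big)r^2\\&+\tfrac12(g^*+\rho_2)(q-\vartheta_2r)_+^2-\tfrac12(g^*+\rho_1)(-q-\vartheta_1r)_+^2.\end{aligned}$$

Differentiation gives the following identities.

- $\Phi_r=M$ for $q\ge\vartheta_2r$, and $\Phi_r=-M$ for $q\le-\vartheta_1r$.
- $\Phi_q-g^*r=-M$ for $-\vartheta_1r\le q\le\vartheta_2r$, and $\Phi_q-g^*r=M$ for $q=\pm r$.

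These derivatives are linear on each of the three sectors. Hence $|\Phi_r|\le M$ and $|\Phi_q-g^*r|\le M$ throughout $|q|\le r$. Consequently

$$2M-g^*r\dot q+\frac{d\Phi}{ds}\ge M(2-|\dot r|-|\dot q|)\ge0.\tag{3.14}$$

The left side vanishes along the pentagon whose vertices in the $(r,q)$-plane are

$$(0,0),\quad(\vartheta_1,-\vartheta_1),\quad(1,-\vartheta_1),\quad(1,\vartheta_2),\quad(\vartheta_2,\vartheta_2),\tag{3.15}$$

traversed in this order at maximal speed. Thus $\mathcal A_t\ge(1-g/g^*)\int M$ for all excursions, with equality for the pentagon. This proves (c). □

COROLLARY 3.1. *Let $(\hat x,\hat u)$ be a regular extremal with $\boldsymbol b'(\hat\theta)$ onto. Assume that at most one state constraint is active at each time, or that the columns of $F$ commute. Then $(\hat x,\hat u)$ is a strong local minimum if and only if $\hat\theta$ is a local minimum of $(\mathcal{SP})$.*

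We finish by showing that this equivalence fails in general. For $g\ge0$ and $h:=1/(2+g)$, consider the problem

$$\text{Minimize }J:=\int_0^5(y_1+y_2-g\,y_1u_2)\,dt\quad\text{subject to}$$

$$\dot y=u\in[-1,1]^2,\qquad y\ge0,\qquad y(0)=(h,1+h),\qquad y(5)=(1+h,h).$$

It takes the form $(\mathcal P)$ when the accumulated cost is added as a state with initial value $0$. Let

$$\hat y_1(t):=\max(h-t,\,0,\,t-4+h),\qquad\hat y_2(t):=\max(1+h-t,\,0,\,t-5+h).$$

THEOREM 3.4. *For every $g\ge0$, this process is a regular extremal and a strict weak local minimum. The derivative $\boldsymbol b'(\hat\theta)$ is invertible, so $\hat\theta$ is a strict local minimum of $(\mathcal{SP})$. The process is a global minimum for $g\le3$, and it is not a strong local minimum for $g>3$.*

*Proof.* The junctions are $h,\ 1+h,\ 4-h,\ 5-h$. The successive controls are $(-1,-1)$, $(0,-1)$, $(0,0)$, $(1,0)$, $(1,1)$. The adjoint equation gives

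$$\dot\sigma_1=\rho_1-1+g\hat u_2,\qquad\dot\sigma_2=\rho_2-1-g\hat u_1.$$

Take $\sigma_i=0$ where $\hat y_i=0$. This determines $\rho_i\in\{1,1+g\}$ there, and we take $\rho_i=0$ elsewhere. Since $h(g-1)<1$, each $\sigma_i$ is positive before its contact interval and negative after it, including at $t=0$ and $t=5$. Conditions $(R_1)$–$(R_3)$ follow. The two exit times control $y_1(5)$ and $y_2(5)$ separately, so $\boldsymbol b'(\hat\theta)$ is invertible.

Every admissible $y$ satisfies $z:=y-\hat y\ge0$. Integration by parts gives

$$J-\hat J=\int_0^5\big((1-g\hat u_2)z_1+(1+g\hat u_1)z_2-g\,z_1\dot z_2\big)dt.$$

The coefficient of $z_1$ is at least $1$, except on $[5-h,5]$, where it equals $1-g$. Since $z_1$ is nonincreasing on $[4-h,5]$, we have $\int_{5-h}^5z_1\le h\int_0^5z_1$. The symmetric estimate holds for $z_2$ on $[0,h]$. As $1-gh=2h$,

$$J-\hat J\ge\big(2h-g\|u-\hat u\|_\infty\big)\int_0^5(z_1+z_2).$$

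This proves strict weak local minimality.

Next keep $h\le1/2$ fixed and regard $J$ as an affine function of $g$. For $g=0$, the trajectory $\hat y$ is optimal because $z\ge0$. For $g=3$, apply (3.14) with $\rho_1=\rho_2=1$, so that $g^*=3$ and $\vartheta_i=1/2$. The nonconstant arcs of $\hat y$ run at maximal speed along the pentagon (3.15) enlarged by the factor $2$. So the left side of (3.14) vanishes along $\hat y$, and $\hat y$ is optimal. It is therefore optimal for all $g\in[0,3]$.

Finally let $g>3$. During the arc on which $\hat y=0$, traverse at maximal speed the closed polygon whose vertices in the $y$-plane are
$$(0,0),\quad\varepsilon(2,0),\quad\varepsilon(3,1),\quad\varepsilon(1,3),\quad\varepsilon(0,2).$$
For small $\varepsilon$ the new process is admissible. Along the polygon, $\int(y_1+y_2)\,dt=18\varepsilon^2$ and $\int y_1\,dy_2=6\varepsilon^2$. The cost changes by $(18-6g)\varepsilon^2<0$, while $\|y-\hat y\|_\infty=O(\varepsilon)$. □
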